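# Extreme Lotteries and Rank Dependent Utility in Decision Trees with Few Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing rank dependent utility (RDU) in a decision tree is NP-hard. We study how the difficulty depends on the number $k\ge3$ of distinct consequences. The lotteries attainable in a tree with $n$ leaves form a polytope. We prove that it has $n^{O(k)}$ faces, whatever the depth of the tree and the probabilities. For $n\ge 6k$, its largest possible number of vertices is $(n/k)^{\Theta(k)}$. For every fixed $k$, two problems can therefore be solved exactly in polynomial time. The first is to find an optimal pure strategy when the probability weighting function is convex and can be evaluated exactly in polynomial time. The second is to find an optimal mixed strategy for any fixed continuous weighting function that is semialgebraic over the rationals, including inverse-S functions. The exponent of both algorithms is linear in $k$. Under the Exponential Time Hypothesis, this is unavoidable already for the weighting function $p^2$. The counting argument applies to all polytopes built by formulas of Minkowski sums and convex hulls.

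## Introduction

In planning under uncertainty, each strategy induces a lottery on the consequences, and a decision criterion ranks these lotteries. For expected utility (EU), a decision tree is solved by rolling back from the leaves. However, EU excludes common preferences (Allais, 1953). Rank dependent utility (Quiggin, 1993) accommodates them by applying a weighting function $\varphi$ to decumulative probabilities.

Jeantet and Spanjaard (2008) showed that rolling back fails for RDU and that finding an optimal pure strategy is NP-hard. They gave a branch and bound algorithm, and proposed mixed strategies as a subject for further work. They later treated risk-seeking agents by mixed integer and linear programming (Jeantet and Spanjaard, 2011). For Markov decision processes, Brihaye et al. (2025) approximate the optimal value of the related cumulative prospect theory criterion to a given precision.

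The reduction of Jeantet and Spanjaard creates a new consequence for each clause of a formula. Their largest application, a television game, has more than 75 million decision nodes but only a short list of prizes. This suggests a question: can a large tree be solved exactly when its consequences are few?

The question is geometric. Call a lottery *extreme* if it is a vertex of the convex hull of the attainable lotteries. Equivalently, it is the only EU-optimal lottery for some real-valued function on the consequences. When $\varphi$ is convex, which models risk aversion, some extreme lottery is RDU-optimal. We therefore need to know how many there can be.

**Example 1.** Consider a complete binary tree with $n=4^h$ leaves, in which decision and chance nodes alternate. It has $2^{\sqrt n-1}$ pure strategies. We will see that with four consequences it has at most $2n^3$ extreme lotteries, however the probabilities are chosen.

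Polynomial bounds are known in special cases. With one decision per path, the polytope is a Minkowski sum, and the results of Gritzmann and Sturmfels (1993) apply. The more general method of Onn and Rothblum (2004) requires few edge directions, whereas the strategy polytope of a tree can have exponentially many. Lattice arguments (Pachter and Sturmfels, 2004) require small integer data. Closest to our work, Hrubeš and Yehudayoff (2021) proved a linear bound for planar polytopes built by formulas, which covers $k=3$. In higher dimension, the layer-by-layer argument of Bartlett, Maiorov, and Meir (1998), applied after balancing the tree, gives $n^{O(k\log n)}$. We know of no earlier bound that is polynomial for every fixed $k$. For paths in acyclic graphs, such a bound is false even in the plane (Carstensen, 1983; Gajjar and Radhakrishnan, 2019).

We prove that, with $d=k-2$, the largest number of extreme lotteries of a tree with at most $n\ge k$ leaves lies between
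$$\lfloor n/(3d)\rfloor^{d}\qquad\text{and}\qquad 2\,(3n/d)^{4.5d}.$$
Thus any number of decision stages raises the exponent by at most a constant factor over a single stage. The proof descends into the tree and uses Helly's theorem after each step to discard all but $d$ of the subtrees under consideration.

The next two sections fix notation. We then prove the counting theorem and a conditional lower bound on the running time. The exact algorithms for pure and mixed strategies follow. We end with applications outside RDU, including a singly exponential bound on the size of finite-horizon POMDP value functions.

## Rank Dependent Utility

Let $u_0<\dots<u_{k-1}$ be the utilities of the consequences, with $k\ge3$. We identify a lottery with its decumulative vector $G=(G_1,\dots,G_{k-1})$, where $G_t$ is the probability of a utility at least $u_t$. Let $\varphi:[0,1]\to[0,1]$ be nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Then
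$$RDU(G)=u_0+\sum_{t=1}^{k-1}(u_t-u_{t-1})\,\varphi(G_t).$$
If $\varphi$ is convex, RDU is a convex function of $G$.

We call $\varphi$ *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with rational coefficients. Examples are piecewise polynomial functions with rational data and the powers $p^\gamma$ with rational $\gamma>0$. So are the inverse-S functions $p^\gamma/(p^\gamma+(1-p)^\gamma)^{1/\gamma}$ of Tversky and Kahneman (1992), with rational $\gamma$.

## Decision Tree

A decision tree has decision nodes, chance nodes and $n$ leaves. The edges leaving a chance node carry probabilities, and each leaf carries a consequence. In algorithmic statements, probabilities and utilities are rational and $\ell$ denotes the length of the input.

A *pure strategy* selects one successor at each decision node it reaches. A *mixed strategy* selects successors at random. Mixed strategies give the same lotteries as probability distributions over pure strategies (Kuhn, 1953). To implement such a distribution, divide the weight of the strategies using an edge by the weight of those reaching its origin. The lotteries of mixed strategies thus form a polytope $P(T)\subset\mathbb R^{k-1}$, whose vertices are the extreme lotteries of the tree $T$.

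For polytopes $A$ and $B$, write $A+B=\{x+y:x\in A,\ y\in B\}$ and $A\vee B=\operatorname{conv}(A\cup B)$. A *formula* is a binary tree with points at its leaves and an operation $+$ or $\vee$ at each internal node. We use the same letter for a formula and for the polytope it defines, and write $|A|$ for its number of leaves.

The polytope $P(T)$ is defined by a formula with $n$ leaves. At leaf $j$, place the decumulative vector of its consequence, multiplied by the product of the probabilities on its path. Call this point $\pi_j$. Replace chance nodes by sums and decision nodes by convex hulls, splitting them into binary operations. This gives $P(T)$ because the lottery of a pure strategy is the sum of the $\pi_j$ over the leaves it reaches.

Our algorithms require either convex weighting or mixed strategies. The following elementary example explains why.

**Example 2.** A chance node selects item $i$ with probability $p_i$. The agent then chooses between utility 3 for sure and a fair coin between utilities 0 and 4. Let $\varphi(p)=2p-p^2$, and let $x$ be the total probability of tossing the coin. Then $RDU=3+x-x^2$. A mixed strategy attains the maximum, at $x=1/2$. A pure strategy does so if and only if some of the $p_i$ sum to $1/2$, which is the PARTITION problem.

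## Counting Extreme Lotteries

**Theorem 1.** *Let $d\ge1$ and $n\ge d$. A polytope in $\mathbb R^{d+1}$ defined by a formula with at most $n$ leaves has at most $2(3n/d)^{4.5d}$ vertices and at most $3n^{8d}$ nonempty faces. In particular, these bounds hold for $P(T)$ with $d=k-2$. For $n\ge3d$, some decision tree with $d+2$ consequences and at most $n$ leaves has $\lfloor n/(3d)\rfloor^d$ extreme lotteries.*

We need two lemmas, both based on known ideas. The first is close to a theorem of Weibel (2012) on Minkowski sums of many polytopes. Its proof is the lexicographic argument used for the fractional Helly theorem (Matoušek, 2002, Chapter 8).

**Lemma 1.** *Let $m\ge d\ge1$. For $i=1,\dots,m$, let $\mathcal C_i$ be a finite family of pairwise disjoint convex subsets of $\mathbb R^d$. For $I\subseteq\{1,\dots,m\}$, let $N(I)$ count the tuples $(C_i)_{i\in I}$, with $C_i\in\mathcal C_i$, that have a common point. Then*
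$$N(\{1,\dots,m\})\le\sum_{|I|=d}N(I).$$

**Proof.** Choose a common point for each tuple counted on the left, and let $W$ be the finite set of chosen points. For each set $C$ in one of the families, put $C'=\operatorname{conv}(C\cap W)$. This is a compact subset of $C$.

Given a counted tuple $(C_1,\dots,C_m)$, let $z$ be the lexicographically least point of $\bigcap_iC_i'$. The set $Z$ of points lexicographically smaller than $z$ is convex, and $Z,C_1',\dots,C_m'$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has no common point. This subfamily includes $Z$, since all the other sets contain $z$. Hence $z$ is the least point of $\bigcap_{i\in I}C_i'$ for some $I$ with $|I|\le d$. We may enlarge $I$ to size $d$.

The pair $(I,(C_i)_{i\in I})$ determines $z$. By disjointness, $z$ determines the whole tuple. Distinct tuples therefore give distinct pairs. ∎

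The second lemma is the decomposition of Brent (1974).

**Lemma 2.** *A formula $P$ with $t\ge2$ leaves can be written $P=(A+B)\vee C$, where $t/3<|A|\le2t/3$ and $|B|,|C|\le t-|A|$.*

**Proof.** Starting at the root, move to the larger child until a subformula $A$ with at most $2t/3$ leaves is reached. Then $|A|>t/3$. Let $B$ be the sum of the subformulas hanging off this path at its $+$ nodes. Obtain $C$ from $P$ by replacing $A$ with $\emptyset$ and simplifying by the rules $\emptyset+X=\emptyset$ and $\emptyset\vee X=X$.

The identity follows by induction along the path from $(X\vee Y)+Z=(X+Z)\vee(Y+Z)$. Each of $B$ and $C$ uses only leaves outside $A$, each at most once. If the sum defining $B$ is empty, take $B=\{0\}$. If $C$ is empty, replace it with a single point of $A+B$. These choices respect the size bound, since $t-|A|\ge1$. ∎

Fix an affine subspace $H$ of dimension $d\ge1$ in the ambient space. For $w\in H$, let $P^w$ be the face of $P$ on which $x\mapsto w\cdot x$ is maximal. Let $F(P_1,\dots,P_m)$ be the number of distinct tuples $(P_1^w,\dots,P_m^w)$ as $w$ ranges over $H$. Let $V(P_1,\dots,P_m)$ count those tuples that consist of vertices only. Adding a single point to the list of arguments changes neither number.

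For each polytope $P$, the sets of $w\in H$ giving the same face $P^w$ are convex and pairwise disjoint. Lemma 1 therefore gives, for $m\ge d$,
$$V(P_1,\dots,P_m)\le\sum_{|I|=d}V\big((P_i)_{i\in I}\big),\tag{1}$$
and the same inequality for $F$.

Now let $P=(A+B)\vee C$, and let $\mathbf R$ be any list of polytopes. Recall that $(A+B)^w=A^w+B^w$. If $P^w$ is a vertex, then either it equals $C^w$, or it equals $A^w+B^w$ and both summands are vertices. Hence
$$V(P,\mathbf R)\le V(A,B,\mathbf R)+V(C,\mathbf R).\tag{2}$$
In general, $P^w$ is $A^w+B^w$, or $C^w$, or the convex hull of both. Hence
$$F(P,\mathbf R)\le3\,F(A,B,C,\mathbf R).\tag{3}$$

Inequalities (2) and (3) make the formulas smaller but lengthen the list, while (1) brings its length back to $d$. We alternate the two operations.

**Proposition 1.** *If $P_1,\dots,P_d$ are formulas with at most $s$ leaves each, where $s\ge1$ is real, then*
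$$V(P_1,\dots,P_d)\le s^{4.5d},\qquad F(P_1,\dots,P_d)\le s^{8d}.$$

**Proof.** Let $v(s)$ and $f(s)$ be the largest possible values of the two counts. Both equal 1 for $1\le s<2$.

Let $s\ge2$. Write each $P_i$ as $(A_i+B_i)\vee C_i$, with all three parts of size at most $2s/3$. Lemma 2 allows this if $|P_i|\ge2$. Otherwise take $A_i=C_i=P_i$ and $B_i=\{0\}$.

Apply (2) to each of the $d$ arguments. For each $j$, this gives $\binom dj$ terms with $d+j$ arguments. By (1), each of them is at most $2^{d+j}v(2s/3)$. Therefore
$$v(s)\le\sum_{j=0}^d\binom dj2^{d+j}\,v(2s/3)=6^d\,v(2s/3).$$
Applying (3) to each argument, and then (1) for $F$, gives
$$f(s)\le3^d\binom{3d}d f(2s/3)\le24^d f(2s/3).$$
Since $6\le(3/2)^{4.5}$ and $24\le(3/2)^8$, both claims follow by induction. ∎

**Proof of Theorem 1.** For $\sigma\in\{1,-1,0\}$, let $H_\sigma\subset\mathbb R^{d+1}$ be the hyperplane where the last coordinate equals $\sigma$. Every vector has a positive multiple in one of these hyperplanes. Proposition 1 then bounds the number of faces by $3n^{8d}$.

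*Upper bound for vertices.* The vectors maximized only at a given vertex form a nonempty open cone, which meets $H_1$ or $H_{-1}$. It suffices to prove $V(P)\le(3n/d)^{4.5d}$ for each of these two hyperplanes.

Start from the list $(P)$. While a list contains a formula with more than $n/d$ leaves, split that formula by Lemma 2 and apply (2), which produces two lists. To bound the number of successive splits, put $\theta=n/(3d)$ and give a formula of size $t$ the weight $\max(0,t/\theta-1)$.

A formula that is split has $t>3\theta$, so both $|A|$ and $t-|A|$ exceed $\theta$. The weights of $A$ and $B$ thus total at most $t/\theta-2$, and the weight of $C$ is also at most $t/\theta-2$. Each split therefore lowers the total weight of the list by at least 1. The initial weight is less than $3d$.

We end with at most $2^{3d}$ lists, each containing at most $3d$ formulas of size at most $n/d$. Pad those shorter than $d$ with points. By (1) and Proposition 1,
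$$V(P)\le2^{3d}\,2^{3d}\,(n/d)^{4.5d}\le(3n/d)^{4.5d}.$$

*Lower bound.* Put $t=\lfloor n/(3d)\rfloor$. A chance node selects $i\in\{1,\dots,d\}$ uniformly. The agent then chooses $x\in\{\frac1{3t},\dots,\frac t{3t}\}$. She receives consequence $i$ with probability $x$, consequence $d+1$ with probability $x^2$, and consequence 0 otherwise. This tree has $3dt\le n$ leaves, and its $t^d$ pure strategies have distinct lotteries.

Given a strategy $(x_1,\dots,x_d)$, assign value 0 to consequence 0, value $2x_i$ to consequence $i$, and value $-1$ to consequence $d+1$. At node $i$, the expected value $2x_ix-x^2$ is maximal only at $x=x_i$. All $t^d$ lotteries are thus extreme. ∎

For regular trees, the same method gives an exponent much closer to $d$. Call a point a *0-stage formula*. A *$(t+1)$-stage formula* is the convex hull of at most $a$ sums, each of at least one and at most $b$ formulas with $t$ stages.

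**Proposition 2.** *For an $h$-stage formula $P$ and any affine subspace $H$ of dimension $d\ge1$,*
$$V(P)\le\Big(a^d\tbinom{bd}{d}\Big)^h\le(eab)^{dh}.$$

**Proof.** Let $v_t$ be the largest value of $V$ on $d$ formulas with $t$ stages, so $v_0=1$. Given $d$ formulas with $t+1$ stages, choose in each a sum containing the optimal vertex, as in (2). There are at most $a^d$ choices. Each leaves between $d$ and $bd$ formulas with $t$ stages. By (1), $v_{t+1}\le a^d\binom{bd}dv_t$. Finally, $V(P)=V(P,\dots,P)\le v_h$. ∎

A complete alternating tree with $n=(ab)^h$ leaves therefore has at most $2n^{(k-2)(1+1/\ln(ab))}$ extreme lotteries. For $a=b=2$, the first bound of Proposition 2 gives $2n^{1.5(k-2)}$, as announced in Example 1.

## Computational Complexity

Before giving the algorithms, we show that their exponent must grow linearly with $k$. We use the following result of Chen et al. (2006). Under the Exponential Time Hypothesis (ETH), no algorithm decides whether an $N$-vertex graph has a clique of size $q$ in time $f(q)N^{o(q)}$, for any computable $f$. Knauer, König, and Werner (2015) proved a related hardness result for norm maximization over polytopes given by inequalities.

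**Theorem 2.** *Let $\varphi(p)=p^2$. Under ETH, no algorithm finds an RDU-optimal strategy, pure or mixed, in time $f(k)\,\ell^{o(k)}$ for a computable $f$. This holds even for trees with one decision per path.*

**Proof.** Take a graph on $\{1,\dots,N\}$ with at least one edge, and let $q\ge3$. Put $k=2q+2$ and $u_t=t$, so that $RDU(G)=\|G\|^2$. By convexity, pure and mixed strategies have the same optimal value.

Let $g$ be the uniform lottery, with $g_t=1-t/k$. For $1\le i\le q$, let $e^i$ have entry $g_{2i}$ in position $2i-1$, entry $-g_{2i-1}$ in position $2i$, and zeros elsewhere. These vectors are orthogonal to each other and to $g$, and $c_i=\|e^i\|^2$ lies in $[k^{-2},2]$. Let $e^0$ be the last unit vector. It is orthogonal to $e^1,\dots,e^q$, and $g\cdot e^0=1/k$. Put
$$\eta=\frac1{4k^3N^2},\qquad\beta=\frac kq\le3,\qquad\rho=\frac2q.$$

A chance node selects a pair $i<j$ in $\{1,\dots,q\}$ uniformly. The agent then chooses an ordered pair $(a_{ij},a_{ji})$ of adjacent vertices and receives the lottery
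$$g+\eta\,(a_{ij}e^i+a_{ji}e^j)-\eta^2\beta\,(c_ia_{ij}^2+c_ja_{ji}^2)\,e^0.$$
Each coordinate differs from that of $g$ by less than $1/(2k)$, so this is a decumulative vector. The tree has size polynomial in $N$ and $q$.

Fix a pure strategy. Let $x_i$ and $y_i$ be the averages of $a_{ij}$ and of $a_{ij}^2$ over $j\ne i$, and put $Y=\sum_ic_iy_i\le kN^2$. The lottery of the strategy is
$$G=g+\eta\rho\sum_ix_ie^i-\eta^2\beta\rho\,Ye^0.$$
Since $2\beta/k=\rho$, we obtain
$$RDU(G)=\|g\|^2-\eta^2\rho^2\Big(\sum_ic_i(y_i-x_i^2)-\eta^2\beta^2Y^2\Big).$$

If the graph has a clique $\{a_1,\dots,a_q\}$, choose $a_{ij}=a_i$. All variances $y_i-x_i^2$ vanish, so $RDU(G)\ge\|g\|^2$.

If it has none, then for some $i$ the integers $a_{ij}$ are not all equal. Their variance is at least $1/(2(q-1))\ge1/k$, so the sum is at least $k^{-3}$. On the other hand, $\eta^2\beta^2Y^2\le9/(16k^4)<k^{-3}$. Hence $RDU(G)<\|g\|^2$.

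The optimal value thus decides the clique problem, and $k$ is linear in $q$. ∎

## Exact Algorithms

Throughout this section, $\operatorname{poly}(\ell)$ denotes a polynomial whose degree does not depend on $k$.

**Pure strategies.** We roll back sets of lotteries and keep only the extreme ones. This procedure is standard in multiobjective and partially observable planning (Cassandra, Littman, and Zhang, 1997; Barrett and Narayanan, 2008). Theorem 1 supplies its running time.

**Theorem 3.** *All extreme lotteries of a decision tree, each with a pure strategy inducing it, can be listed in time $n^{O(k)}\operatorname{poly}(\ell)$. For every convex $\varphi$, this list contains a strategy that is RDU-optimal among all pure and mixed strategies. If $\varphi$ can also be evaluated exactly on rationals in polynomial time, such a strategy is found within the same bound.*

**Proof.** Traverse the formula for $P(T)$ from the leaves upward, and compute the vertices of each subformula. Every vertex of $A\vee B$ is a vertex of $A$ or of $B$. Every vertex of $A+B$ is the sum of a vertex of $A$ and a vertex of $B$. Form these candidates, remove duplicates, and use linear programming to discard those lying in the convex hull of the others. Store with each remaining point the choices that produced it.

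Theorem 1 applies to every subformula, so each step has $n^{O(k)}$ candidates. Each is a sum of points $\pi_j$ over a set of leaves, and so has polynomial encoding length. This gives the running time. Finally, a convex function attains its maximum over $P(T)$ at a vertex. ∎

The list depends on neither the utility values nor $\varphi$, so it can be reused for different risk-averse agents.

**Mixed strategies.** When $\varphi$ is not convex, the optimum need not be a vertex. Trying all $k$-tuples of vertices would take time $n^{O(k^2)}$. The bound on faces yields a smaller cover of $P(T)$. We obtain it by a generic lifting, as in the theory of fiber polytopes (Billera and Sturmfels, 1992).

**Proposition 3.** *In time $2^{k^2}n^{O(k)}\operatorname{poly}(\ell)$, one can list $k$-tuples of pure strategies such that every lottery of $P(T)$ is a mixture of the lotteries of one listed tuple.*

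**Proof.** Let $Q\subset\mathbb R^n$ be the convex hull of the 0/1 vectors indicating the leaves reached by the pure strategies. Let $\pi$ be the matrix with columns $\pi_j$, so that $P(T)=\pi Q$. Let $D$ be the product of the denominators of its entries. Put
$$K=2+n\cdot n!\,(nD)^n,\qquad c=(K,K^2,\dots,K^n).$$
These numbers have polynomial length. The polytope
$$\widehat P=\{(\pi y,\ c\cdot y):y\in Q\}\subset\mathbb R^k$$
is defined by the formula of $T$ with leaves $(\pi_j,K^j)$. By Theorem 1, it has at most $3n^{8(k-1)}$ faces.

*Every face $\widehat P^{(w,1)}$ has at most $2^{k-1}$ vertices.* This face is the image of the face $E$ of $Q$ that maximizes $(c+\pi^{\top}w)\cdot y$. The direction space of $E$ has a basis of differences of vertices. Write this basis as the columns of a matrix $Z$, whose entries lie in $\{0,1,-1\}$.

Suppose that $\pi Z$ has a nontrivial kernel. The matrix $D\pi Z$ has integer entries of absolute value at most $nD$. By Cramer's rule, its kernel contains a nonzero integer vector $r$ with entries of absolute value at most $n!\,(nD)^n$. Then $z=Zr$ is a nonzero integer vector with $|z_j|\le K-2$, which implies $c\cdot z\ne0$. But $z$ is parallel to $E$ and $\pi z=0$, so $c\cdot z=(c+\pi^{\top}w)\cdot z=0$, a contradiction.

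Thus $\pi$ is injective on the affine hull of $E$, and $\dim E\le k-1$. Some $\dim E$ coordinates then determine a point of $E$. Since its vertices are 0/1 vectors, there are at most $2^{k-1}$ of them, which proves the claim.

*These faces cover $P(T)$.* For $G\in P(T)$, consider the highest point of $\widehat P$ above $G$. By linear programming duality, it lies in a face $\widehat P^{(w,1)}$. By Carathéodory's theorem in $\mathbb R^{k-1}$, the lottery $G$ is a mixture of the projections of at most $k$ vertices of that face.

*Construction of the list.* Compute the vertices of $\widehat P$, with their pure strategies, as in Theorem 3. The smallest face containing a set $U$ of vertices can be found by one linear program per vertex. Indeed, a vertex belongs to that face exactly when it can receive positive weight in a convex representation of the barycenter of $U$.

Starting from the vertices, repeatedly add one vertex to a known face and take the smallest face containing the result. This generates all faces in time $n^{O(k)}\operatorname{poly}(\ell)$. For each face with at most $2^{k-1}$ vertices, output all $k$-tuples of their strategies, allowing repetitions. There are at most $2^{k(k-1)}$ tuples per face. ∎

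**Theorem 4.** *Fix a continuous semialgebraic weighting function $\varphi$. An RDU-optimal mixed strategy can be computed exactly, with real algebraic probabilities, in time $f(k)\,n^{O(k)}\operatorname{poly}(\ell)$. Here $f$ is a computable function depending only on $\varphi$. The strategy mixes at most $k$ pure strategies.*

**Proof.** For each tuple of Proposition 3, with lotteries $G^1,\dots,G^k$, maximize $RDU(\sum_i\lambda_iG^i)$ over probability vectors $\lambda$. The maximum exists by continuity.

The maximizers and the optimal value are defined by a first-order formula over the reals. Its number of variables, number of polynomials and degrees are bounded in terms of $k$ and $\varphi$. Its coefficients have length $\operatorname{poly}(\ell)$. For such formulas, quantifier elimination, computation of an algebraic sample point and comparison of the resulting numbers take time $f(k)\operatorname{poly}(\ell)$ (Basu, Pollack, and Roy, 2006).

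Keep the best tuple and its weights. The mixture is optimal because the tuples cover $P(T)$. ∎

## Further Applications

**Criteria based on a few expectations.** Suppose that the consequences are arbitrarily many, but that the criterion depends only on the expectations of $r\ge2$ given rational-valued functions. Mean–variance–skewness criteria are an example. At each leaf, use the values of these functions in place of the decumulative vector. The proofs of Theorems 3 and 4 then apply with $k-1$ replaced by $r$. They cover, respectively, convex criteria and fixed continuous semialgebraic criteria of the $r$ expectations.

**Partially observable planning.** Consider a POMDP with $S\ge2$ states, $a$ actions and $b$ observations. Its value function at horizon $h$ is the maximum of the linear functions of the belief given by a set $\Gamma_h$ (Smallwood and Sondik, 1973), where
$$\Gamma_0=\{0\},\qquad\Gamma_{t+1}=\bigcup_{\alpha}\Big(r_\alpha+\sum_{o}M_{\alpha,o}\Gamma_t\Big).$$
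Here $r_\alpha$ is the reward vector of action $\alpha$, and $M_{\alpha,o}$ is its joint transition and observation matrix. Counting policy trees gives a bound that is doubly exponential in $h$.

Linear images and translates of $t$-stage formulas are $t$-stage formulas, so $\operatorname{conv}\Gamma_h$ is an $h$-stage formula. Beliefs lie in an affine subspace of dimension $S-1$. Only the vectors that are uniquely optimal at some belief are needed to represent the value function. By Proposition 2, there are at most
$$(eab)^{(S-1)h}$$
of them. The same bound holds for the partial sums formed during incremental pruning. For rational data, that algorithm therefore runs in time $(eab)^{O(Sh)}$ times a polynomial in the input length.

## Conclusion

For a fixed number of consequences, a decision tree has polynomially many extreme lotteries, with an exponent linear in that number. This gives exact polynomial algorithms for pure strategies under efficiently computable convex weighting, and for mixed strategies under continuous semialgebraic weighting. Under ETH, the linear growth of the exponent is necessary.

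The results concern explicit trees. They give no polynomial bound in the size of a compact model, such as an influence diagram, whose tree may be exponentially larger. We have not tested the algorithms numerically, and the worst-case bounds are large for moderate $k$.

The exact exponent remains open. For fixed $k\ge4$, it lies between $k-2$ and $4.5(k-2)$. We do not know whether deep trees can exceed the exponent $k-2$ attained with a single decision stage.

## References

Allais, M. 1953. Le comportement de l'homme rationnel devant le risque. *Econometrica* 21.

Barrett, L., and Narayanan, S. 2008. Learning all optimal policies with multiple criteria. In *ICML*.

Bartlett, P.; Maiorov, V.; and Meir, R. 1998. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition.

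Billera, L., and Sturmfels, B. 1992. Fiber polytopes. *Annals of Mathematics* 135.

Brent, R. 1974. The parallel evaluation of general arithmetic expressions. *Journal of the ACM* 21.

Brihaye, T.; Chatterjee, K.; Mohr, S.; and Weininger, M. 2025. Risk-aware Markov decision processes using cumulative prospect theory. arXiv:2505.09514.

Carstensen, P. 1983. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

Cassandra, A.; Littman, M.; and Zhang, N. 1997. Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In *UAI*.

Chen, J.; Huang, X.; Kanj, I.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72.

Gajjar, K., and Radhakrishnan, J. 2019. Parametric shortest paths in planar graphs. In *FOCS*.

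Gritzmann, P., and Sturmfels, B. 1993. Minkowski addition of polytopes: Computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics* 6.

Hrubeš, P., and Yehudayoff, A. 2021. Shadows of Newton polytopes. In *CCC*, 9:1–9:23.

Jeantet, G., and Spanjaard, O. 2008. Rank-dependent probability weighting in sequential decision problems under uncertainty. In *ICAPS*.

Jeantet, G., and Spanjaard, O. 2011. Computing rank dependent utility in graphical models for sequential decision problems. *Artificial Intelligence* 175:1366–1389.

Knauer, C.; König, S.; and Werner, D. 2015. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry* 53.

Kuhn, H. 1953. Extensive games and the problem of information. In *Contributions to the Theory of Games II*.

Matoušek, J. 2002. *Lectures on Discrete Geometry*. Springer.

Onn, S., and Rothblum, U. 2004. Convex combinatorial optimization. *Discrete & Computational Geometry* 32.

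Pachter, L., and Sturmfels, B. 2004. Tropical geometry of statistical models. *PNAS* 101.

Quiggin, J. 1993. *Generalized Expected Utility Theory: The Rank-Dependent Model*. Kluwer.

Smallwood, R., and Sondik, E. 1973. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research* 21.

Tversky, A., and Kahneman, D. 1992. Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty* 5.

Weibel, C. 2012. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete & Computational Geometry* 47.
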